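\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\bS}{\mathbf{\Sigma}}
\newcommand{\bP}{\mathbf{\Psi}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\title{Secure Degrees of Freedom of Bosonic Multiple Access Wiretap Channels with Multiple Modes and Loss}
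\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multiple access wiretap channel when the signals may be arbitrary quantum states of light. Two transmitters, each with $N$ modes and mean photon number $P$, feed a fixed and known real interferometer. The legitimate receiver gets $N$ of the outputs, from which a fraction of order $P^{-\alpha}$ of the light leaks, where $0\le\alpha\le1$. The eavesdropper collects $K\le 2N$ modes, first from the unused outputs and then from the leak. For all $N$, $K$ and $\alpha$, and almost every such interferometer, we prove that the sum secure degrees of freedom (s.d.o.f.) is $(1-\alpha)d_c+\alpha d_q$. Here $d_c$ is the expression found by Mukherjee and Ulukus for the classical multi-antenna channel, and $d_q=\min\{N,\frac45\max(2N-K,N)\}$. Thus no quantum code improves on the classical s.d.o.f.~at constant loss, while almost every lossless beam splitter supports $\frac45$ instead of $\frac23$, with no shared entanglement. We also find the sum s.d.o.f.~for $L$ transmitters with $M$ modes each, when $N$ is a multiple of $M$ and the eavesdropper collects all unused outputs together with none or all of the leak.
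\end{abstract}

\section{Introduction}
We consider transmitters that send confidential messages to one receiver through a passive optical network, while an eavesdropper collects light that misses the receiver. With lasers at the transmitters and heterodyne detection at both observers, this is a Gaussian multiple-input multiple-output (MIMO) multiple access wiretap channel, with modes in the role of antennas. Mukherjee and Ulukus \cite{mu} found the sum secure degrees of freedom (s.d.o.f.) of the two-user Gaussian channel with $N$ antennas at each legitimate terminal and $K$ at the eavesdropper. For $\frac N2<K<\frac{4N}{3}$, their value lies below that of cooperating transmitters, because the jamming that hides the messages also fills dimensions at the receiver. We ask how much of this penalty is imposed by physics, and how much comes from the restriction to classical signals.

The answer depends on the loss in front of the receiver. Let $P$ be the mean photon number per transmitter, and let the lost fraction be of order $P^{-\alpha}$, with $0\le\alpha\le1$. For two transmitters and almost every real network, we determine the sum s.d.o.f.~over the whole range $0\le K\le 2N$. At $\alpha=0$ it is the curve of \cite{mu}, although we allow all quantum states, entanglement across channel uses and joint measurements. At $\alpha=1$ it is a new curve: secrecy is free up to $K=\frac{3N}{4}$ instead of $\frac N2$, and the value at $K=N$ is $\frac{4N}{5}$ instead of $\frac{2N}{3}$. In between, it is linear in $\alpha$. We prove a law of the same form for any number of transmitters, provided that the receiver's number of modes is a multiple of each transmitter's, and that the eavesdropper takes all unused outputs together with none or all of the lost light.

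Our lossless schemes rest on the fact that a random shift in position does not disturb a measurement of momentum. Each transmitter sends a coherent superposition of narrow wave packets, placed on a real interference alignment constellation. One set of symbols shifts the superposition and is hidden by the jamming of the other transmitters. A second set is written into the relative phases of the packets. The receiver reads these phases from the very dimensions that the jamming occupies, which a classical receiver has to discard.

Loss destroys such superpositions once they contain about $P^\alpha$ photons. We therefore run the quantum scheme just below that energy, and superimpose a classical scheme on the remaining power levels. For $K>N$, the classical layer uses a decomposition of the channel into chains and a constellation built on $\sqrt[3]{2}$.

The converse bounds the secure rate in terms of the mutual information between the two output ports, given the messages. For classical light, this is at most the entropy of the receiver's port. For entangled ports, it can be twice as large. The leaked light limits this entanglement, and it must itself obey the classical bound. Combining these two constraints gives the exact dependence on $\alpha$.

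\emph{Related Work:} Cooperative jamming is due to Tekin and Yener \cite{ty}. Xie and Ulukus \cite{xu} found the single-antenna s.d.o.f., which is $\frac23$ for two users, by means of real interference alignment \cite{ria}. Multiple antennas are treated in \cite{ny} for a helper and in \cite{mu} for two users. On the quantum side, bosonic multiple access without secrecy is studied in \cite{ys}, private communication over general quantum multiple access channels in \cite{chou}, and energy-constrained single-user private capacity in \cite{wq}. Control of the second input of a beam splitter is known to help quantum communication \cite{lami,omw,voss}. The closest construction to ours is that of Wang and Jiang \cite{wj}, who send ideal Gottesman--Kitaev--Preskill codes \cite{gkp} perfectly through a beam splitter. Our superpositions are finite-energy relatives of those states, and, as in \cite{wj}, we trade displacements of the inputs for a displacement of one output. Recent papers obtain secrecy gains from entangled transmitters \cite{zw}, and from correlated or entangled jamming that the receiver can partly cancel \cite{bps}. Our terminals share no such resource. We know of no published determination of the sum s.d.o.f.~of a bosonic multiple access wiretap channel.

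\section{System Model}
Transmitter $j\in\{1,\dots,L\}$ controls a system $A_j$ of $M$ bosonic modes, with vector of annihilation operators $\mathbf a_j$. The network is a real orthogonal $LM\times LM$ matrix, fixed and known to all terminals. Its output systems $B$ and $C$ are given by
\begin{align}
\mathbf b=\sum_{j=1}^L\bH_j\mathbf a_j,\qquad \mathbf c=\sum_{j=1}^L\mathbf G_j\mathbf a_j .
\end{align}
The same relations hold for the position quadratures and for the momentum quadratures. The port $B$ has $N=rM$ modes, where $r$ is an integer with $1\le r<L$. The unused port $C$ has $LM-N$ modes. ``Almost every network'' refers to Haar measure.

Each mode of $B$ is mixed with vacuum on a beam splitter. The legitimate receiver gets the part $B^+$, which carries a fraction $1-\varepsilon$ of the light. The other part, $B^-$, is the \emph{leak}. We take
\begin{align}
\varepsilon=\varepsilon_0P^{-\alpha},\qquad 0<\varepsilon_0\le\tfrac14,\quad 0\le\alpha\le1 .
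\end{align}
We also allow the lossless case $\varepsilon=0$, and count it as $\alpha=1$.

List the modes of $C$ followed by those of $B^-$. The eavesdropper holds the first $K$ of them, where $0\le K\le LM$. Thus she misses $f$ modes of $C$ and holds $k$ modes of the leak, where
\begin{align}
f=(LM-N-K)^+,\qquad k=(K-LM+N)^+ .
\end{align}
We write $C=EF$, where $F$ consists of the $f$ missed modes.

The messages $W=(W_1,\dots,W_L)$ are independent and uniform, and $W_j$ has $nR_j$ bits. Transmitter $j$ maps $W_j$ to an arbitrary, possibly mixed, state of its $nM$ modes. The mean photon number, averaged over $W_j$, is at most $nP$. There is no feedback, shared randomness or shared entanglement. The receiver may apply any measurement to its $nN$ modes. Rates are achievable if, as $n\to\infty$, the error probability vanishes and the quantum mutual information between $W$ and the eavesdropper's modes is $o(n)$. Our codes make this information tend to zero. Let $C_s(P)$ be the supremum of the achievable sum rates. The sum s.d.o.f.~is
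\begin{align}
d_s=\lim_{P\to\infty}\frac{C_s(P)}{\log P},
\end{align}
and the existence of the limit is part of our results. A mode has two real quadratures, so $\log P$ per mode corresponds to $\frac12\log P$ per real antenna in \cite{mu}.

Logarithms are to base two, and $S$ denotes von Neumann entropy. All code states have finite energy, so their entropies are finite. We use the standard tools of quantum information theory \cite{holevo_book,wilde_book}, including weak monotonicity: $S(X|Y)+S(X|Y')\ge0$ for disjoint systems $X,Y,Y'$.

\section{Main Result}
For $0\le K\le 2N$, define
\begin{align}
d_c=\begin{cases}
N,& K\le \frac12N\\
\frac23(2N-K),& \frac12N\le K\le N\\
\frac23N,& N\le K\le\frac43N\\
2N-K,& \frac43N\le K\le 2N,
\end{cases}
\qquad
d_q=\begin{cases}
N,& K\le\frac34N\\
\frac45(2N-K),& \frac34N\le K\le N\\
\frac45N,& N\le K\le 2N.
\end{cases}
\end{align}
The first expression is the classical sum s.d.o.f.~of \cite{mu}.

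\begin{Theo}\label{th:two}
Let $L=2$, $M=N$, $0\le K\le 2N$ and $0\le\alpha\le1$. For almost every real network,
\begin{align}
d_s=(1-\alpha)\,d_c+\alpha\,d_q .
\end{align}
\end{Theo}

\begin{Theo}\label{th:many}
Let $L\ge2$, let $N=rM$ with an integer $1\le r<L$, and let $0\le\alpha\le1$. For almost every real network,
\begin{align}
d_s=\begin{cases}
(1-\alpha)\dfrac{LN}{2L-r}+\alpha\dfrac{2LN}{3L-r},& \text{if } K=LM-N\\[3mm]
\alpha\dfrac{2LN}{3L-r},& \text{if } K=LM.
\end{cases}
\end{align}
\end{Theo}

Section \ref{sec:converse} proves the upper bounds. Section \ref{sec:lossless} constructs schemes for $\varepsilon=0$, and Section \ref{sec:lossy} adds the loss.

The case $\alpha=0$ of Theorem \ref{th:two} is not a consequence of \cite{mu}. The converse has to cover all quantum codes, and orthogonality places the gains in a null set, about which a theorem for almost all gains is silent. For $\alpha>0$, the sum s.d.o.f.~exceeds $d_c$ exactly when $K>\frac N2$, that is, whenever secrecy has a classical cost.

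When $K=LM$, the eavesdropper holds the entire environment, and $C_s(P)$ is the usual private sum capacity of the lossy channel. Its pre-log is positive for every $\alpha>0$. Finally, consider many single-mode transmitters, a single-mode receiver and an eavesdropper who holds all of $C$. As $L$ grows, $d_s$ tends to $\frac12$ at constant loss and to $\frac23$ without loss.

\section{Proof of the Converse}\label{sec:converse}
Let $\theta=1-r/L$. Assume that the square matrix $[\bH_j]_{j\in\cI}$ is invertible for every set $\cI$ of $r$ transmitters, as it is for almost every network. For all $L$, $M$, $r$ and $K$, we show that $\bar d=\limsup_{P\to\infty} C_s(P)/\log P$ satisfies
\begin{align}
\bar d&\le N, \label{eq:b1}\\
\bar d&\le(1-\alpha)\frac{N+f}{1+\theta}+\alpha N, \label{eq:b2}\\
\bar d&\le(1-\alpha)\frac{N+f}{1+\theta}+\alpha\frac{2(N+f)}{2+\theta}, \label{eq:b3}\\
\bar d&\le(1-\alpha)(N-k)+\alpha\frac{2N}{2+\theta}\qquad\text{if } f=0. \label{eq:b4}
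\end{align}
In Theorem \ref{th:two} we have $\theta=\frac12$, and the four bounds give the converse for $K$ in $[0,\frac N2]$, $[\frac N2,\frac{3N}4]$, $[\frac{3N}4,\frac{4N}3]$ and $[\frac{4N}3,2N]$, respectively. The two cases of Theorem \ref{th:many} use \eqref{eq:b3} and \eqref{eq:b4}.

\subsection{Entropy Inequalities}
The first lemma is a conditional form of Holevo's entropy gain bound \cite{holevo_gain}, and is related to the conditional entropy power inequality \cite{dt}. We include a proof.

\begin{Lem}\label{lem:gain}
Let the bosonic systems $XY$ and $X'Y'$ be in a product state of finite energy. Suppose that a passive network acting on $XX'$ has an output $X''$ with as many modes as $X$, and that its block $\bM$ from $X$ to $X''$ is invertible. Then
\begin{align}
S(X''|YY')\ge S(X|Y)+2\log|\det\bM| .
\end{align}
\end{Lem}

\begin{proof}
Let $X$ have $m$ modes and mean photon number $\bar n$. Let $\Phi$ be the channel from $X$ to $X''Y'$ determined by the network and the state of $X'Y'$. Displacing its input by $\beta\in\mathbb C^m$ displaces $X''$ by $\bM\beta$. The displacement operators on $X''$ satisfy $\pi^{-m}\int D(\gamma)\sigma D(\gamma)^\dagger d\gamma=\bI\otimes\Tr_{X''}\sigma$. Hence the thermal state $\omega=(\pi\nu)^{-m}\int e^{-|\beta|^2/\nu}|\beta\rangle\langle\beta|\,d\beta$ obeys
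\begin{align}
\Phi(\omega)\le\nu^{-m}|\det\bM|^{-2}\;\bI\otimes\rho_{Y'} .
\end{align}
Data processing for the relative entropy, followed by operator monotonicity of the logarithm, gives
\begin{align}
-S(X|Y)+m\log(\nu+1)+\bar n\log(1+1/\nu)&=D(\rho_{XY}\,\|\,\omega\otimes\rho_Y)\nonumber\\
&\ge D(\rho_{X''Y'Y}\,\|\,\Phi(\omega)\otimes\rho_Y)\nonumber\\
&\ge -S(X''|YY')+m\log\nu+2\log|\det\bM| .
\end{align}
Now let $\nu\to\infty$.
\end{proof}

Fix a reliable and secure sequence of codes. In the rest of this section, systems comprise all $n$ channel uses, and \emph{all entropies and mutual informations are divided by $n\log P$}. We write $\lesssim$ for an inequality up to a term that vanishes when $n\to\infty$ and then $P\to\infty$.

For the analysis, we split every mode as the modes of $B$ are split. A system $X$ then becomes $X^+X^-$, with fractions $1-\varepsilon$ and $\varepsilon$. We may further split $X^+$ into $X^0X^=$, with fractions $1-2\varepsilon$ and $\varepsilon$. Splitting all modes equally commutes with the network. Therefore, for each superscript $s$, the system $B^sC^s$ is the output of the network with input $A^s=A_1^s\cdots A_L^s$. The joint state is unchanged if $X^-$ and $X^=$ are exchanged.

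Let $X$ consist of $m$ modes per channel use, and let $Y$ be disjoint from $X^+X^-$. The following hold with or without conditioning on $W$:
\begin{gather}
S(X^+)\lesssim m,\qquad S(X^-)\lesssim(1-\alpha)m, \label{eq:f1}\\
S(X^-)\le S(X^+)\lesssim S(X^-)+\alpha m, \label{eq:f2}\\
-S(X^+|Y)\lesssim S(X^+)-S(X^-),\qquad -S(X^-|Y)\lesssim0. \label{eq:f3}
\end{gather}
Here \eqref{eq:f1} is the maximum entropy bound at mean photon numbers $O(nP)$ and $O(n\varepsilon P)$.

For \eqref{eq:f2}, note that attenuating $X^+$ by the factor $\varepsilon/(1-\varepsilon)$ reproduces $X^-$. If $Y'$ purifies $X$, data processing gives $S(Y'|X^+)\le S(Y'|X^-)$. This reads $S(X^-)-S(X^+)\le S(X^+)-S(X^-)$, which is the first inequality. The second is Lemma \ref{lem:gain} for this attenuation, or \eqref{eq:f1} if $\varepsilon=0$.

For \eqref{eq:f3}, weak monotonicity gives $-S(X^\pm|Y)\le S(X^\pm|X^\mp)=S(X)-S(X^\mp)$, and Lemma \ref{lem:gain} gives $S(X)\lesssim S(X^+)$.

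The next lemma plays the part of the secrecy penalty and role of a helper lemmas of \cite{xu,mu}.

\begin{Lem}\label{lem:key}
Let $s\in\{+,-\}$ and let $Z$ be trivial, or let $s=0$ and $Z=A^-$. Then
\begin{align}
\theta\, I(W;B^s|Z)\lesssim I(W;C^s|Z)+I(B^s;C^s|ZW). \label{eq:key}
\end{align}
\end{Lem}

\begin{proof}
Let $Z_j$ be trivial or $A_j^-$, respectively. The triples $(W_j,A_j^s,Z_j)$ are independent. Fix a set $\cI$ of $r$ transmitters. The block from the other transmitters to $C$ is invertible, because complementary minors of an orthogonal matrix have the same absolute value. We apply Lemma \ref{lem:gain} to this block and, for each value of $W$, to $[\bH_j]_{j\in\cI}$:
\begin{align}
\sum_{j\notin\cI}S(A_j^s|Z_j)\lesssim S(C^s|Z),\qquad \sum_{j\in\cI}S(A_j^s|Z_jW_j)\lesssim S(B^s|ZW).
\end{align}
Add these and subtract the identity $\sum_jS(A_j^s|Z_jW_j)=S(B^sC^s|ZW)$. This yields
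\begin{align}
\sum_{j\notin\cI}I(W_j;A_j^s|Z_j)\lesssim S(C^s|Z)+S(B^s|ZW)-S(B^sC^s|ZW),
\end{align}
whose right side equals that of \eqref{eq:key}. The average of the left side over $\cI$ is $\theta I(W;A^s|Z)$, which is at least $\theta I(W;B^s|Z)$.
\end{proof}

\subsection{Proof of \eqref{eq:b1}--\eqref{eq:b3}}
Put
\begin{align}
y=S(B^+),\qquad b=S(B^+|W),\qquad \phi=S(B^-),\qquad \psi=S(B^-|W).
\end{align}
By Fano's inequality, $\sum_jR_j/\log P\lesssim y-b$. Since $y\lesssim N$, we have \eqref{eq:b1}.

The eavesdropper can produce $E^\pm$ from $E$, so $I(W;E^\pm)\lesssim0$. By \eqref{eq:f1}--\eqref{eq:f3},
\begin{align}
I(W;C^\pm)\lesssim S(F^\pm)-S(F^\pm|E^\pm W)\lesssim(1\pm\alpha)f. \label{eq:leak}
\end{align}
Also, \eqref{eq:f3} gives $I(B^-;C^-|W)\lesssim\psi$ and $I(B^+;C^+|W)\lesssim2b-\psi$. Lemma \ref{lem:key} for $s=-$ and $s=+$ now reads
\begin{align}
\theta(\phi-\psi)&\lesssim(1-\alpha)f+\psi, \label{eq:weak}\\
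\theta(y-b)&\lesssim(1+\alpha)f+2b-\psi. \label{eq:strong}
\end{align}
By \eqref{eq:f2}, $y-\alpha N\lesssim\phi$. Together with \eqref{eq:weak}, this gives $\theta(y-\alpha N)-(1-\alpha)f\lesssim(1+\theta)\psi$. Therefore
\begin{align}
y-\psi\lesssim\frac{y+\theta\alpha N+(1-\alpha)f}{1+\theta}\lesssim\alpha N+(1-\alpha)\frac{N+f}{1+\theta}. \label{eq:ypsi}
\end{align}
As $\psi\le b$ by \eqref{eq:f2}, this proves \eqref{eq:b2}. Next, add $2(y-b)$ to both sides of \eqref{eq:strong} and use \eqref{eq:ypsi}:
\begin{align}
(2+\theta)(y-b)&\lesssim(1+\alpha)f+y+(y-\psi)\nonumber\\
&\lesssim(1+\alpha)(N+f)+(1-\alpha)\frac{N+f}{1+\theta}\nonumber\\
&=2\alpha(N+f)+(1-\alpha)\frac{(2+\theta)(N+f)}{1+\theta}.
\end{align}
This proves \eqref{eq:b3}.

The same argument shows that nonclassical states are needed for the gain when $k=0$. If the inputs are mixtures of coherent states, the outputs are separable given $W$, so their conditional entropies are nonnegative. Then \eqref{eq:strong} improves to $\theta(y-b)\lesssim f+b$, and the sum s.d.o.f.~is at most $(N+f)/(1+\theta)$ for every $\alpha$.

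\subsection{Proof of \eqref{eq:b4}}
Here the eavesdropper holds all of $C$. Write $B=B_1B_2$, where $B_1^-$ is her part of the leak. Let $Z=A^-$, which is unitarily equivalent to $B^-C^-$, and put
\begin{align}
x=I(W;Z),\qquad \ell=I(W;C^0|Z),\qquad z=I(W;B^0|Z).
\end{align}
Exchanging $B^=$ and $B^-$ gives
\begin{align}
I(W;B^+)=I(W;B^0B^-)\le x+z. \label{eq:xz}
\end{align}
By secrecy, \eqref{eq:f1} and \eqref{eq:f3},
\begin{align}
x+\ell=I(W;C^0C^-B_1^-)+I(W;B_2^-|C^0C^-B_1^-)\lesssim(1-\alpha)(N-k). \label{eq:xl}
\end{align}
Weak monotonicity and the exchange symmetry give
\begin{align}
-S(B^0|C^0ZW)\le S(B^0|A^=W)=S(B^0|ZW).
\end{align}
Hence $I(B^0;C^0|ZW)\le2S(B^0|ZW)=2S(B^0|Z)-2z$. Moreover, by \eqref{eq:f2},
\begin{align}
S(B^0|Z)\le S(B^0|B^-)=S(B^+)-S(B^-)\lesssim\alpha N.
\end{align}
Lemma \ref{lem:key} with $s=0$ thus yields $(2+\theta)z\lesssim\ell+2\alpha N$. Since $\ell\ge0$, we get $x+z\lesssim x+\ell+2\alpha N/(2+\theta)$. Fano's inequality, \eqref{eq:xz} and \eqref{eq:xl} now give \eqref{eq:b4}.

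\section{Achievable Schemes without Loss}\label{sec:lossless}
Each of our schemes is designed for a single channel use. A \emph{one-shot scheme of exponent $d$} consists of the following, for every large $P$: finite symbol sets $\cV_j$ with $\sum_j\log|\cV_j|\ge(d-o(1))\log P$, an input state of mean photon number $O(P)$ for each symbol, and a measurement at the receiver. We require, uniformly over the symbol tuples $v$, that the measurement returns $v$ with probability $1-o(1)$, and that the eavesdropper's state is within $o(1)$ in trace norm of a state $\sigma$ that does not depend on $v$.

Our constructions use only that $\varepsilon=O(P^{-\alpha})$ and $\varepsilon\le\frac14$. We can therefore meet the energy constraint by running them at a constant fraction of $P$. We call an exponent \emph{attainable} if one-shot schemes approach it. The next lemma, which holds with or without loss, uses coset coding \cite{ow}.

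\begin{Lem}\label{lem:outer}
If $d$ is attainable, then $\liminf_{P\to\infty}C_s(P)/\log P\ge d$.
\end{Lem}

\begin{proof}
Fix a scheme and a small $\delta>0$. Take $P$ so large that the error probability and the trace distance are at most $\zeta$, where $2\zeta^\delta<1$. Transmitter $j$ uses a prime number $q\ge|\cV_j|/2$ of its symbols. It chooses linear codes $\mathcal C'\subset\mathcal C\subset\mathbb F_q^n$ of dimensions $\lceil n(\delta+2/\log q)\rceil$ and $\lfloor n(1-2\delta-2/\log q)\rfloor$. If $\cV_j$ is too small for this, the transmitter sends a fixed symbol, which costs $O(1)$ in rate.

At most $2^nq^{tn}$ words have weight at most $tn$. So, by the union bound, for a random nested pair and large $n$, the code $\mathcal C$ has distance greater than $2\delta n$ and the dual of $\mathcal C'$ has distance greater than $\delta n$, with probability tending to one. Fix such a pair. The message selects a coset of $\mathcal C'$ in $\mathcal C$, and a uniformly random word of that coset is sent. The rate tends to $(1-3\delta)\log q-4$.

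Decoding fails only if more than $\delta n$ channel uses are in error, which has probability at most $(2\zeta^\delta)^n$. Given the codewords, the eavesdropper's state is $\bigotimes_{i=1}^n(\sigma+\Delta_{v(i)})$ with $\|\Delta_v\|_1\le\zeta$. Expand the product and average over the codewords. Any $\delta n$ coordinates of a codeword are uniform whatever the message, so the terms with at most $\delta n$ factors $\Delta$ do not depend on $W$. The other terms have total trace norm at most $(2\zeta^\delta)^n$. By the Alicki--Fannes inequality, whose dimension factor involves only $W$, the leakage tends to zero. Now let $P\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Schemes from Alignment Patterns}
We fix a basis in every finitely generated subgroup of $\RR^N$ that we use. The \emph{height} of an element is the largest absolute value of its coordinates. A fixed homomorphism increases heights by at most a constant factor. A group $\Gamma\subset\RR$ of rank $D$ is \emph{Diophantine} if, for every $\delta>0$, its nonzero elements of height at most $h$ have absolute value $\Omega(h^{1-D-\delta})$. We use the theorem of Kleinbock and Margulis \cite{km} in the following form: if $D$ real analytic functions on a connected open set are linearly independent over $\RR$, then at almost every point their values generate a Diophantine group of rank $D$.

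Let each $\bH_j$ be injective, and put $\et_j=\bH_j\bH_j^T$, so that $\sum_j\et_j=\bI$. Given finitely generated groups $\cG_j,\cT_j\subset\RR^N$, define
\begin{align}
\cU_j=\et_j\sum_i\cT_i,\qquad \cS_j=\cU_j+\et_j\sum_{i\ne j}\cG_i,\qquad \cS=\sum_j\cS_j .
\end{align}
The group $\cG_j$ will carry position symbols and $\cT_j$ phase symbols. Transmitter $j$ will superpose over $\cU_j$ and jam over $\cS_j$. We call $(\cG_j,\cT_j)_j$ a \emph{pattern} if the following hold.
\begin{enumerate}
\item[(P1)] If $g_j\in\cG_j$ and $\sum_j\et_jg_j\in\cS$, then all $g_j$ are zero.
\item[(P2)] $\cT_j\cap\sum_{i\ne j}(\cT_i+\cU_i)=\{0\}$ for every $j$.
\item[(P3)] $\cS+\sum_j\et_j\cG_j\subset\mathbf A\Gamma^N$ for an invertible matrix $\mathbf A$ and a Diophantine group $\Gamma$ of rank $D$.
\end{enumerate}
The \emph{value} of the pattern is $\frac1D\sum_j(\rank\cG_j+\rank\cT_j)$.

\begin{Lem}\label{lem:pattern}
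If $\varepsilon=0$, the value of a pattern is attainable against an eavesdropper who holds all of $C$.
\end{Lem}

\begin{proof}
Fix a small $\delta>0$, and put
\begin{align}
Q=\lfloor P^{1/(D+2\delta)}\rfloor,\qquad Q'=\lfloor Q^{1-\delta}\rfloor,\qquad a=P^{1/2}/Q,\qquad w=P^{-1/2}.
\end{align}
A \emph{label} is an element of $\cS+\sum_j\et_j\cG_j$ whose height is at most a suitable constant times $Q$. By (P3), distinct labels satisfy
\begin{align}
a\|\gamma-\gamma'\|=\Omega(P^{1/2}Q^{-D-\delta}), \label{eq:sep}
\end{align}
which is $\Omega(wQ^\delta)$.

Let $\varphi(x)=(1-|x|)^+$. For a label $\gamma$ in the range of $\bH_j$, let $|\gamma\rangle_j$ be the state of $A_j$ with position wave function proportional to $\prod_i\varphi((q_i-q_i^*)/w)$, where $\bH_jq^*=a\gamma$. For large $P$, distinct labels give disjoint supports. Every superposition of these packets then has second moments $O(P)$ in position and $O(w^{-2})=O(P)$ in momentum.

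We use two properties of the network. First, if the packets $|\gamma_j\rangle_j$ are sent, the position of $B$ lies within $O(w)$ of $a\sum_j\gamma_j$. Thus the \emph{received label} $\sum_j\gamma_j$ is a function of that position. Second, let $V(t)=\exp(-\mathrm i\,a\,t^T\hat p_B)$ be the translation of $B$ by $at$. By orthogonality, it is equivalent to translating each input $A_j$ by $a\bH_j^Tt$. So $V(t)$ acts on $B$ alone, and adds $\et_jt$ to the label of each transmitter $j$.

\emph{Encoding.} The symbol of transmitter $j$ is a pair $(g_j,\chi_j)$. Here $g_j\in\cG_j$ has height at most $Q'$, and $\chi_j$ is a character of $\cT_j$ whose values are $Q'$-th roots of unity. By (P2), $\chi_j$ extends to a character that is trivial on $\cT_i$ and $\cU_i$ for all $i\ne j$. As the circle group is divisible, it extends further to the group generated by all labels. The transmitter privately draws $s_j$ uniformly from the elements of $\cS_j$ of height at most $Q$, and sends
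\begin{align}
|\psi_j\rangle=\sum_{u\in\cU_j}\kappa_j(u)\,\chi_j(u)\,|\et_jg_j+s_j+u\rangle_j . \label{eq:state}
\end{align}
The envelope $\kappa_j(u)$ is proportional to $\prod_i\varphi(u_i/Q)$, where the $u_i$ are the coordinates of $u$. Shifting its argument by a fixed element changes it by $O(1/Q)$ in $\ell^2$ norm. The exponent of the symbol sets tends to the value of the pattern as $\delta\to0$.

\emph{Decoding.} Condition on the $s_j$, and let $\psi=\bigotimes_j\psi_j$. Throughout the support of $\psi$, the received label equals $\sum_j\et_jg_j$ modulo $\cS$. The receiver measures this coset. The measurement does not disturb $\psi$, and by (P1) it reveals all $g_j$.

Let $e$ be a basis element of $\cT_j$. Since $e=\sum_l\et_le$ and $\chi_i$ is trivial on $\cU_l$ for $l\ne i$, we have $\prod_i\chi_i(\et_ie)=\prod_i\chi_i(e)=\chi_j(e)$. Substituting $u\mapsto u-\et_ie$ in the sum \eqref{eq:state} of each transmitter $i$ gives
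\begin{align}
\big\|V(e)\psi-\overline{\chi_j(e)}\,\psi\big\|=O(1/Q).
\end{align}
The receiver now measures the momentum of $B$. The outcome $p$ satisfies $\mathbb E|\exp(\mathrm i\,a\,e^Tp)-\chi_j(e)|^2=O(Q^{-2})$. Rounding to the nearest $Q'$-th root of unity recovers all the values $\chi_j(e)$, with error probability $O((Q'/Q)^2)$.

\emph{Secrecy.} Let $\chi=\prod_j\chi_j$. For $u_j\in\cU_j$ we have $\prod_j\chi_j(u_j)=\chi(\sum_ju_j)$. For fixed $g_j$ and $s_j$, this is a constant times $\chi$ of the received label. The characters therefore act as a unitary on $B$ alone, and the state of $C$ does not depend on them. So we may take them to be trivial.

Next apply $V(-\sum_ig_i)$, which does not affect $C$ either. It removes $\et_jg_j$ from \eqref{eq:state}, and replaces $s_j$ by $s_j-\et_j\sum_{i\ne j}g_i$. This shift lies in $\cS_j$ and has height $O(Q')$, so it changes the law of $s_j$ by $O(Q'/Q)$ in total variation. Hence the state of $C$ is within $O(Q'/Q)$ of its state for $g_1=\dots=g_L=0$.
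\end{proof}

\subsection{Scheme for a Single Beam Splitter}\label{sec:bs}
Let $L=2$ and $M=N=1$. Then $\et_1=\frac1{1+c}$ and $\et_2=\frac c{1+c}$ for some $c>0$. Writing $\langle\cdot\rangle$ for the integer span, take
\begin{align}
\cG_1=(1+c)\langle c^{-1}\rangle,\quad \cT_1=(1+c)\langle1\rangle,\quad \cT_2=(1+c)\langle c\rangle,\quad \cG_2=(1+c)\langle c^2\rangle .
\end{align}
Then $\cU_1=\langle1,c\rangle$, $\cU_2=\langle c,c^2\rangle$ and $\cS=\langle1,c,c^2\rangle$, while $\et_1\cG_1=\langle c^{-1}\rangle$ and $\et_2\cG_2=\langle c^3\rangle$. For almost every $c$, the group $\Gamma=\langle c^{-1},1,c,c^2,c^3\rangle$ is Diophantine of rank five. This gives (P1) and (P3). It also gives (P2), since $\cT_j\subset\cU_j$ and $\cT_1\cap\cU_2=\cT_2\cap\cU_1=\{0\}$. The value is $\frac45$.

Three of the five rational dimensions at the receiver are jammed, and the other two carry position symbols. The jammed dimensions $1$ and $c^2$ nevertheless carry one phase symbol each.

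\subsection{Schemes for Two Transmitters with $N$ Modes}\label{sec:mimo}
By the cosine-sine decomposition, there are orthogonal changes of basis within $A_1$, $A_2$, $B$ and $C$ that turn the network into $N$ parallel beam splitters. In these bases,
\begin{align}
\et_1=(\bI+\bL)^{-1},\qquad \et_2=\bL(\bI+\bL)^{-1},\qquad \bL=\mathrm{diag}(c_1,\dots,c_N). \label{eq:cs}
\end{align}
Under Haar measure the $c_t$ have a joint density, so almost surely they are distinct and Section \ref{sec:bs} applies to each. This attains $\frac45N$ for every $K$.

Let $K<N$. The missed modes span a subspace $\cF\subset\RR^N$ of dimension $f=N-K$. By the invariance of Haar measure, $\cF$ is uniformly distributed given $\bL$. Transmitter $j$ can displace either quadrature of its input so that $C$ is displaced by any chosen $u_j\in\cF$. This leaves the eavesdropper's state unchanged. The same quadrature of $B$ moves by
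\begin{align}
-\bL^{-1/2}u_1+\bL^{1/2}u_2 . \label{eq:zf}
\end{align}

Let $J$ be a set of at most $2f$ modes. For almost every $\cF$, the coordinates of \eqref{eq:zf} in $J$ range over all of $\RR^J$. Indeed, this is the nonvanishing of a polynomial in a basis of $\cF$, so one example is enough. Divide $J$ into pairs and at most one singleton, and let $\cF$ contain their indicator vectors. This works because the $c_t$ are distinct. Hence we can choose $|J|$ \emph{zero-forcing directions}, each belonging to one transmitter, whose images in $\RR^J$ form a basis.

Take disjoint sets $J$ and $J'$, each of size at most $2f$, with $|J|+|J'|=\min(N,4f)$. On the modes in $J$, both transmitters send a single packet of width $w$ in position. On $J'$ they send a single packet of width $w$ in momentum. On each remaining mode they use Section \ref{sec:bs}. They then displace the position along the zero-forcing directions for $J$, and the momentum along those for $J'$. Each direction carries a pulse amplitude modulation (PAM) symbol with range $P^{1/2}$ and spacing a large constant times $w$. Such a symbol takes $\Omega(P)$ values.

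The receiver measures position on $J$ and momentum on $J'$, and recovers all zero-forcing symbols without error. It undoes their displacement on the remaining modes, and decodes those as before. The exponent attained is
\begin{align}
\min(N,4f)+\tfrac45\big(N-\min(N,4f)\big)=\min\big\{N,\tfrac45(2N-K)\big\}=d_q .
\end{align}

\subsection{Scheme for $L$ Transmitters}\label{sec:many}
We introduce an auxiliary variable $\lambda$, and write the $\et_j$, up to a common change of basis, as polynomials in it. Symbols are separated by their poles in $\lambda$, much as in cross-subspace alignment \cite{csa}. All other parameters are absorbed by asymptotic alignment \cite{cj,ria}.

Let $\bX_j$ be independent $N\times M$ matrices with independent standard Gaussian entries. Put $\bS=\sum_j\bX_j\bX_j^T$ and $\bH_j=\bS^{-1/2}\bX_j$. Then $[\bH_1\cdots\bH_L]$ is distributed as the first $N$ rows of a Haar matrix, and patterns depend only on these rows. Independently, draw $(\lambda,\mu_1,\dots,\mu_L)$ from a density on $\{\lambda>\max_l\mu_l\}$. Let $\cI_l=\{l,\dots,l+r-1\}$ modulo $L$, and define
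\begin{align}
\tau=\prod_{l=1}^L(\lambda-\mu_l),\qquad \tau_j=\prod_{l:\,j\notin\cI_l}(\lambda-\mu_l),\qquad \bY_j=\tau_j^{-1/2}\bX_j .
\end{align}
Each $\tau_j$ has degree $L-r$ in $\lambda$. The variable $\lambda$, the $\mu_l$ and the entries of the $\bY_j$ have a joint density. They are almost surely algebraically independent, so we may treat them as indeterminates. By Fubini's theorem, it suffices to find patterns almost surely.

Let $\Delta_l=\det[\bY_j]_{j\in\cI_l}\ne0$. For $j\in\cI_l$, the adjugate provides an $N\times M$ matrix $\bV_{lj}$ of integer polynomials such that $\bY_j^T\bV_{lj}=\Delta_l\bI$, and $\bY_i^T\bV_{lj}=\mathbf 0$ for $i\in\cI_l\setminus\{j\}$. Let $\cA_m$ be the group of integer polynomials of degree at most $m$ in the $\mu_l$ and the entries of the $\bY_j$. Denote its rank by $n_m$. Take
\begin{align}
\cG_j=\Big\{\bS^{1/2}\sum_{l:\,j\in\cI_l}\frac{\bV_{lj}x_{lj}}{\lambda-\mu_l}\ :\ x_{lj}\in\cA_m^M\Big\},\qquad \cT_j=\tau\,\cG_j .
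\end{align}
We check (P1)--(P3) after multiplying all groups by $\bS^{1/2}$. Note that
\begin{align}
\bS^{1/2}\et_i\,\bS^{1/2}\frac{\bV_{lj}x}{\lambda-\mu_l}=\frac{\tau_i\bY_i\bY_i^T\bV_{lj}x}{\lambda-\mu_l}. \label{eq:pole}
\end{align}
For $i\in\cI_l\setminus\{j\}$ this is zero. For $i\notin\cI_l$ it is a polynomial in $\lambda$ of degree less than $L-r$. For $i=j$ it is such a polynomial plus a simple pole at $\mu_l$, with residue $\tau_j(\mu_l)\Delta_l\bY_jx$.

It follows that $\cS$ consists of polynomials in $\lambda$ of degree less than $2L-r$. The residue of $\sum_j\et_jg_j$ at $\mu_l$ is $\Delta_l\sum_{j\in\cI_l}\tau_j(\mu_l)\bY_jx_{lj}$. It vanishes only if all these $x_{lj}$ do. This proves (P1), and shows that $\cG_j$ and $\cT_j$ have rank $rMn_m=Nn_m$.

For (P2), fix $j\in\cI_l$ and set $\lambda=\mu_l$. Summing \eqref{eq:pole} over $i$ shows that an element of $\cT_j$ takes the value $\tau'(\mu_l)\tau_j(\mu_l)\Delta_l\bY_jx_{lj}$. For $i\ne j$, the values of the elements of $\cT_i+\cU_i$ lie in the column space of $\bY_i$ if $i\in\cI_l$, and are zero otherwise. These column spaces are independent, so an element of the intersection in (P2) has all $x_{lj}=0$.

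For (P3), there is a constant $m_0$ such that all entries lie in
\begin{align}
\Gamma=\sum_{0\le i<2L-r}\lambda^i\cA_{m+m_0}+\sum_{l=1}^L\frac{\cA_{m+m_0}}{\lambda-\mu_l}. \label{eq:gamma}
\end{align}
By \cite{km}, this group is almost surely Diophantine of rank $(3L-r)n_{m+m_0}$. Since $n_{m+m_0}/n_m\to1$, the value of the pattern tends to $\frac{2LN}{3L-r}$ as $m\to\infty$.

\section{Achievable Schemes with Loss}\label{sec:lossy}
For $\alpha<1$, a \emph{classical layer} assigns to each symbol of transmitter $j$ a privately randomized displacement $\beta_j\in\mathbb C^M$, with $\|\beta_j\|^2=O(P)$. We require two properties.
\begin{enumerate}
\item[(C1)] The point $\sum_j\bH_j\beta_j$ determines the symbols. The minimum distance between its possible values, divided by $P^{\alpha/2}$, tends to infinity.
\item[(C2)] Uniformly over the symbols, the law of the displacement of the eavesdropper's modes is within $o(1)$ in total variation of a law that does not depend on the symbols.
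\end{enumerate}
Its exponent is defined as for one-shot schemes. For $\alpha=1$ we use no classical layer, and take its exponent to be zero.

\subsection{Superposition of the Two Layers}
\begin{Lem}\label{lem:super}
Suppose that $d$ is attainable without loss, and that the exponents of classical layers approach $d'$. Then $d'+\alpha d$ is attainable with loss $\varepsilon=\varepsilon_0P^{-\alpha}$.
\end{Lem}

\begin{proof}
Fix a small $\delta>0$. Each transmitter prepares its state from the lossless scheme at energy $P^{\alpha(1-\delta)}$, or the vacuum if $\alpha=0$, and displaces it by $\beta_j$. Displacements pass through the network and the loss as displacements, so we may regard them as acting last.

Without the displacements, consider a pure component $\psi$ of the state of $BC$. Let $\hat n$ be the photon number of $B$. The overlap of the state after the loss with $\psi\otimes|0\rangle_{B^-}$ is
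\begin{align}
\langle\psi|(1-\varepsilon)^{\hat n/2}|\psi\rangle\ge1-\varepsilon\langle\psi|\hat n|\psi\rangle ,
\end{align}
and its average over the components is $1-o(1)$. Up to $o(1)$ in trace norm, the state before the displacements is therefore the lossless output, with vacuum in the leak. Secrecy follows from that of the lossless scheme and from (C2), since the two layers use independent randomness.

The receiver holds a state of mean photon number $O(P^\alpha)$, displaced by $\beta=\sqrt{1-\varepsilon}\sum_j\bH_j\beta_j$. A heterodyne outcome would have mean square distance $O(P^\alpha)$ from $\beta$. By (C1), rounding it to the nearest possible value defines a measurement that returns $\beta$ with probability $1-o(1)$. The receiver implements this coarse measurement with the square roots of its elements as Kraus operators. By the gentle measurement lemma, the state changes by $o(1)$. The receiver then knows the classical symbols, undoes the displacement, and applies the lossless decoder.
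\end{proof}

Let $\bP$ be the $k\times N$ matrix that selects the modes of $B$ whose leak the eavesdropper holds.

\begin{Lem}\label{lem:classical}
Let $\alpha<1$. Suppose that a pattern of value $d$ has $\cT_j=\{0\}$ and $\cG_j\subset\ker\bP$ for all $j$. Then there are classical layers, secure against all of $C$ together with these $k$ leak modes, whose exponents approach $(1-\alpha)d$.
\end{Lem}

\begin{proof}
Put $Q=\lfloor P^{(1-\alpha)/(2D+4\delta)}\rfloor$, and choose $Q'$, $a$, $g_j$ and $s_j$ as in Lemma \ref{lem:pattern}. Define the real part of $\beta_j$ by $\bH_j\,\mathrm{Re}\,\beta_j=a(\et_jg_j+s_j)$. Define the imaginary part in the same way, with a second symbol and independent jamming. By \eqref{eq:sep}, the minimum distance is $\Omega(P^{\alpha/2}Q^\delta)$. With (P1), this gives (C1).

Subtracting $a\bH_j^T\sum_ig_i$ from every $\mathrm{Re}\,\beta_j$ changes only the displacement of $B$, and changes it by an element of $\ker\bP$. The eavesdropper's displacement therefore stays the same. As in Lemma \ref{lem:pattern}, this removes the $g_j$ and changes the law of each $s_j$ by $O(Q'/Q)$. The same holds for the imaginary parts, which proves (C2). Each quadrature contributes $\frac{1-\alpha}2d$ as $\delta\to0$.
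\end{proof}

By Lemmas \ref{lem:outer} and \ref{lem:super} and Section \ref{sec:lossless}, it remains to find classical layers for $\alpha<1$. We need the exponent $(1-\alpha)d_c$ for Theorem \ref{th:two}, and $(1-\alpha)\frac{LN}{2L-r}$ for the first case of Theorem \ref{th:many}. The second case needs no classical layer.

\subsection{Two Transmitters, $K\le N$}
On a single beam splitter, take $\cG_1=(1+c)\langle c^{-1}\rangle$ and $\cG_2=(1+c)\langle1\rangle$. Then $\cS=\langle1\rangle$, and the symbols arrive along $c^{-1}$ and $c$. For almost every $c$ this is a pattern of value $\frac23$. It is the scheme of \cite{xu}.

Use the bases of Section \ref{sec:mimo}, and take a set $J$ of $\min(N,2f)$ modes. In both quadratures, send PAM symbols with range $P^{1/2}$ and spacing $P^{\alpha/2+\delta}$ along the zero-forcing directions for $J$. On each mode outside $J$, add the layer that Lemma \ref{lem:classical} gives for the pattern above.

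If two received points have different zero-forcing symbols, they are $\Omega(P^{\alpha/2+\delta})$ apart on $J$. Otherwise their difference comes from the patterns alone. So (C1) holds. The zero-forcing symbols do not reach the eavesdropper, so (C2) holds as well. The exponent approaches
\begin{align}
(1-\alpha)\big(|J|+\tfrac23(N-|J|)\big)=(1-\alpha)\min\big\{N,\tfrac23(2N-K)\big\}=(1-\alpha)d_c .
\end{align}

\subsection{Two Transmitters, $N<K\le2N$}
Now $k=K-N\ge1$. In the basis of \eqref{eq:cs}, the subspace $\ker\bP$ is uniformly distributed given $\bL$. Let
\begin{align}
\cK_i=\{v\in\RR^N:\ \bP\bL^lv=0\text{ for }0\le l<i\}.
\end{align}
Almost surely $\dim\cK_i=(N-ik)^+$. Again one example for each $i$ is enough: the matrix $\bP$ with entries $c_t^{ih}$, $0\le h<k$, turns these equations into a Vandermonde system.

We construct a basis of $\RR^N$ made of chains $v,\bL v,\bL^2v,\dots$, as in the Brunovsk\'y form \cite{brun}. Suppose that $i\ge1$ and that $\cK_i$ has a basis of chains whose non-final members span $\cK_{i+1}$. This holds trivially when $\cK_i=\{0\}$. Extend each chain by one step. The new vectors lie in $\cK_{i-1}$. They are independent modulo $\cK_i$, because $\cK_i\cap\bL^{-1}\cK_i=\cK_{i+1}$. Complete the basis of $\cK_{i-1}$ with chains of length one. The hypothesis then holds for $i-1$.

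At stage $i$ there are $\dim\cK_i-\dim\cK_{i+1}$ chains. Hence we end with $k$ chains, each of length $\lfloor N/k\rfloor$ or $\lfloor N/k\rfloor+1$, whose non-final members span $\cK_1=\ker\bP$.

Identify the span of a chain of length $m$ with the polynomials in $\xi$ of degree less than $m$. Those of degree less than $m-1$ lie in $\ker\bP$, and $\bL$ multiplies them by $\xi$. We check (P1) and (P3) after multiplying by $\bI+\bL$, which replaces $\et_1$ by $\bI$ and $\et_2$ by $\bL$. We use $\Gamma=\ZZ[\sqrt[3]2]$. This group is Diophantine of rank three, since the product of a nonzero element and its two conjugates is a nonzero integer. The pattern is the direct sum of the following parts, one for each chain, with all $\cT_j=\{0\}$.

If $m=1$, we send nothing. If $m=2$, we take $\cG_1=\Gamma$ and $\cG_2=\{0\}$. The symbols arrive in $\Gamma$ and the jamming in $\xi\Gamma$, so this part has value one. If $m\ge3$, let $\omega_i=\sqrt[3]2+i$ and $p(\xi)=\prod_{i=1}^{m-3}(\xi-\omega_i)$, and take
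\begin{align}
\cG_1=\Gamma\,p(\xi)+\sum_{i=1}^{m-3}\ZZ\,\frac{p(\xi)}{\xi-\omega_i},\qquad \cG_2=\xi\,\cG_1 .
\end{align}
Both groups have rank $m$ and lie in $\ker\bP$. The symbols arrive in $\cG_1$ and $\xi^2\cG_1$, and the jamming in $\xi\cG_1$. All coefficients lie in $\Gamma$, which gives (P3).

For (P1), suppose that $h_0+\xi h_1+\xi^2h_2=0$ with $h_0,h_1,h_2\in\cG_1$. Evaluate at $\omega_i$. Since $1,\omega_i,\omega_i^2$ are rationally independent, the three integer coefficients of $p(\xi)/(\xi-\omega_i)$ vanish. So each $h_l$ is a constant multiple of $p$, and the identity forces all three to be zero. This part has value $\frac{2m}3$.

If $k\le\frac N3$, every chain has length at least three, and the total value is $\frac23N$. If $k>\frac N3$, every chain has length $m\le3$ and contributes $m-1$, so the total is $N-k=2N-K$. In both cases the value is $d_c$. Lemma \ref{lem:classical} gives the required layer, and Theorem \ref{th:two} follows.

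\subsection{$L$ Transmitters, $K=LM-N$}
Here $k=0$. Keep the groups $\cG_j$ of Section \ref{sec:many}, and set $\cT_j=\{0\}$. Condition (P1) still holds. By \eqref{eq:pole}, the first sum in \eqref{eq:gamma} now needs only the powers $0\le i<L-r$, so $D=(2L-r)n_{m+m_0}$. The value tends to $\frac{LN}{2L-r}$. Lemma \ref{lem:classical} gives the required layer, and Theorem \ref{th:many} follows.

\section{Conclusions}
For almost every fixed and known real interferometer, we found the sum s.d.o.f.~of the two-user bosonic multiple access wiretap channel with $N$ modes at each legitimate terminal, for every $K\le2N$ and every loss exponent $\alpha\in[0,1]$. The classical curve of \cite{mu} is the quantum limit at constant loss. When $K>\frac N2$, it is exceeded as soon as the loss decays like a power of the energy, and the gain is linear in that power. We obtained the corresponding result for $L$ transmitters when $M$ divides $N$ and $K\in\{LM-N,LM\}$.

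These results concern the leading order in $\log P$, and the schemes need exact knowledge of the network. For $L\ge3$ and other values of $K$, the bounds \eqref{eq:b1}--\eqref{eq:b4} remain valid, but we do not claim that they are tight. That range, and general complex networks, are left open.

\end{document}
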